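\documentclass[11pt]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The likelihood ratio of the $\alpha$-Brownian bridge]{The law of the likelihood ratio of the \\ $\alpha$-Brownian bridge by a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
G\"orgens found the exact null distribution of the likelihood ratio for testing $\alpha=\alpha_0$ against $\alpha=\alpha_1$, where $\alpha_0+\alpha_1\geq1$, in an $\alpha$-Brownian bridge observed up to time $T<1$. We give a short, self-contained proof of his theorem. The likelihood ratio formula, applied to a third value of the parameter, gives the Fredholm determinant of the relevant covariance operator. The eigenvalues are then located by the monotonicity of one function, and no integral equation has to be solved. We also derive the inversion formula of Smirnov that the original proof quotes, and obtain a bound for its truncation error.
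\end{abstract}

\maketitle


\section{Introduction}\label{S:Intro}

Let $W$ be a standard Brownian motion and let $\alpha\geq0$. The $\alpha$-Brownian bridge solves the linear equation
\begin{equation}\label{E:SDE}
  dX^{(\alpha)}_t = dW_t-\frac{\alpha X^{(\alpha)}_t}{1-t}\,dt,\qquad X^{(\alpha)}_0=0,\quad 0\leq t<1,
\end{equation}
and is therefore the centered Gaussian process
\begin{equation}\label{E:Sol}
  X^{(\alpha)}_t=\int_0^t\Big(\frac{1-t}{1-s}\Big)^{\alpha}dW_s .
\end{equation}
Fix $0<T<1$. We write $\Prob^{(\alpha)}$ for the law of this process on $C([0,T])$, $\E^{(\alpha)}$ for the corresponding expectation, and $X$ for the coordinate process.

Suppose that $X$ is observed in order to decide between
\[ H_0:\alpha=\alpha_0\qquad\text{and}\qquad H_1:\alpha=\alpha_1, \]
where $\alpha_0,\alpha_1\geq0$ are distinct and $\alpha_0+\alpha_1\geq1$. The Neyman--Pearson test rejects $H_0$ for large values of $\phi=d\Prob^{(\alpha_1)}/d\Prob^{(\alpha_0)}$, so its critical values are quantiles of $\phi$ under $\Prob^{(\alpha_0)}$. Throughout we put
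\[ a=\alpha_0-\tfrac12,\qquad b=\alpha_1-\tfrac12,\qquad \kappa=a+b\geq0,\qquad \tau=-\ln(1-T), \]
and
\[ U=\frac{X_T^2}{1-T},\qquad V=\int_0^T\frac{X_s^2}{(1-s)^2}\,ds,\qquad \psi=U+\kappa V. \]
The starting point is the following known formula \cite{BP11,Gor14}, whose proof is recalled in Section~\ref{SS:LR}.

\begin{prop}\label{P:LR}
For all $\alpha,\gamma\geq0$,
\begin{equation}\label{E:LR}
  \frac{d\Prob^{(\alpha)}}{d\Prob^{(\gamma)}}=\exp\Big(\frac{\gamma-\alpha}{2}\big(U+(\alpha+\gamma-1)V-\tau\big)\Big).
\end{equation}
In particular, $\phi=\exp\big((\alpha_0-\alpha_1)(\psi-\tau)/2\big)$.
\end{prop}

The statistic $\psi$ is the squared norm of $X$ in $L_2(\mu)$, where $\mu$ is the finite measure on $[0,T]$ given by
\[ \mu(ds)=\frac{\delta_T(ds)}{1-T}+\frac{\kappa\,ds}{(1-s)^2}. \]
The kernel $R(t,s)=\E^{(\alpha_0)}[X_tX_s]$ is continuous, so the covariance operator
\[ (Af)(t)=\int_{[0,T]} R(t,s)f(s)\,\mu(ds) \]
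is compact on $L_2(\mu)$. It is also self-adjoint and non-negative. Let $\lambda_1\geq\lambda_2\geq\cdots$ be its positive eigenvalues, repeated according to multiplicity, and let
\[ u_k=1/\lambda_k,\qquad F(u)=\prod_{k}(1-\lambda_ku). \]
Our purpose is to give a simpler proof of the main theorem of G\"orgens \cite[Theorem~1]{Gor14}.

\begin{theorem}\label{T:Main}
Let $x_*=(1-T)^{(\alpha_0-\alpha_1)/2}$ and
\begin{equation}\label{E:D}
  D(x)=\frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{1/\lambda_{2k-1}}^{1/\lambda_{2k}}\frac{(1-T)^{u/2}\,x^{u/(\alpha_1-\alpha_0)}}{u\sqrt{|F(u)|}}\,du .
\end{equation}
If $\alpha_0<\alpha_1$, then $\phi\leq x_*$ and $\Prob^{(\alpha_0)}(\phi\leq x)=D(x)$ for $0<x\leq x_*$. If $\alpha_0>\alpha_1$, then $\phi\geq x_*$ and $\Prob^{(\alpha_0)}(\phi\leq x)=1-D(x)$ for $x\geq x_*$.
\end{theorem}

For $\kappa=0$ there is only one eigenvalue, and the series is to be read as its first term, with $1/\lambda_2=\infty$.

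The idea of the proof is to find $F$ first and the eigenvalues afterwards. Define
\begin{equation}\label{E:Delta}
  \Delta(u)=e^{-a\tau}\Big(\cosh\sigma\tau+(a-u)\frac{\sinh\sigma\tau}{\sigma}\Big),\qquad \sigma^2=a^2-\kappa u .
\end{equation}
Here and below, quotients are extended to $\sigma=0$ by continuity. The right-hand side is even in $\sigma$, so $\Delta$ is an entire function of $u$. A suitable choice of $\gamma$ in~\eqref{E:LR} removes $V$ from $\E^{(\alpha_0)}e^{u\psi/2}$ and leaves a one-dimensional Gaussian integral, whose value is $\Delta(u)^{-1/2}$. By Parseval's identity the same expectation equals $F(u)^{-1/2}$. Hence $F=\Delta$, and everything we need to know about the eigenvalues can be read from~\eqref{E:Delta}.

\begin{remark}
As in \cite{Gor14}, the theorem does not concern $T=1$, where the two laws are mutually singular \cite{BP10}. At $T=0$ nothing is observed.
\end{remark}

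The process~\eqref{E:Sol} goes back to Brennan and Schwartz \cite{BS90}. Its Karhunen--Lo\`eve expansion for Lebesgue measure is due to Barczy and Igl\'oi \cite{BI11}, and large deviations for $\ln\phi$ as $T\to1$ to Zhao and Zhou \cite{ZZ13}. Recently Meng and Rei\ss{} \cite{MR26} used a Sturm--Liouville problem to bound the density of the log-likelihood ratio for more general linear drifts. The only earlier proof of Theorem~\ref{T:Main} known to us is that of \cite{Gor14}. It extends the Karhunen--Lo\`eve theorem to $\mu$ by the theorems of Mercer and It\^o--Nisio, and solves $Af=\lambda f$ as a differential equation with an integral boundary condition. It then counts the exceptional eigenvalues by two convexity lemmas, derives summability from asymptotics, and quotes the formula of Smirnov \cite{Smi37} and Martynov \cite{Mar75}. Here Lemmas~\ref{L:Laplace} and~\ref{L:Product} and Theorem~\ref{T:Eigen} replace all steps but the last, and the last is proved in Section~\ref{SS:Inv}. The value $\alpha_0=1/2$ needs no separate treatment.

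The individual tools are not new. Lemma~\ref{L:Laplace} is a special case of a formula of Barczy and Pap \cite[Theorem~21]{BP11}, which is mentioned but not used in \cite{Gor14}. We prove it by the same change of drift, known as Novikov's method; see also \cite[Lemma~17.3]{LS01}. Barczy and Pap also suggested that their formula should be expressible as a product over eigenvalues. Such products go back at least to Kac and Siegert \cite{KS47}. They are often used to pass from an eigenvalue problem to a Laplace transform, as in \cite{GHLT03}. We use the converse fact that the law of the norm determines the eigenvalues; compare \cite[Section~1.2]{Deh06}. Contour integration is the classical route to Smirnov's formula. Our contribution is to combine these tools so that the eigenvalue problem of \cite{Gor14} need not be solved.

Section~\ref{S:Prel} contains the two applications of the change of measure and the case $\kappa=0$. Section~\ref{S:Eigen} locates the eigenvalues and completes the proof of Theorem~\ref{T:Main}. The last two sections are supplements. Section~\ref{S:OU} transfers the result to Ornstein--Uhlenbeck processes, and Section~\ref{S:Rest} recovers the eigenfunctions and the case distinction of \cite[Theorem~3]{Gor14}.


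\section{Preliminary results and a special case}\label{S:Prel}

\subsection{The likelihood ratio}\label{SS:LR}

\begin{proof}[Proof of Proposition~\ref{P:LR}]
The drift in~\eqref{E:SDE} is linear, with a coefficient that is bounded on $[0,T]$. Girsanov's theorem for drifts of linear growth \cite[Theorem~3.5.1 and Corollary~3.5.16]{KS91} therefore gives
\[ \frac{d\Prob^{(\alpha)}}{d\Prob^{(0)}}=\exp\Big(-\alpha\int_0^T\frac{X_s}{1-s}\,dX_s-\frac{\alpha^2}{2}V\Big). \]
By It\^o's formula for $X_t^2/(1-t)$, the stochastic integral equals $(U-V-\tau)/2$. The density is thus $\exp\big(-\frac\alpha2(U-\tau)-\frac{\alpha^2-\alpha}{2}V\big)$. Dividing by the same expression for $\gamma$ gives~\eqref{E:LR}.
\end{proof}

Since $\psi\geq0$, the bounds on $\phi$ in Theorem~\ref{T:Main} follow. Now put
\begin{equation}\label{E:y}
  y=\tau+\frac{2\ln x}{\alpha_0-\alpha_1},\qquad\text{so that}\qquad e^{-uy/2}=(1-T)^{u/2}x^{u/(\alpha_1-\alpha_0)} .
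\end{equation}
The values of $x$ in the theorem correspond to $y\geq0$. The event $\{\phi\leq x\}$ is $\{\psi\geq y\}$ if $\alpha_0<\alpha_1$, and $\{\psi\leq y\}$ if $\alpha_0>\alpha_1$. It remains to show that $\psi$ has no atoms and that
\begin{equation}\label{E:Tail}
  \Prob^{(\alpha_0)}(\psi>y)=\frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{u_{2k-1}}^{u_{2k}}\frac{e^{-uy/2}}{u\sqrt{|F(u)|}}\,du,\qquad y\geq0 .
\end{equation}

\subsection{The Laplace transform of $\psi$}

Let $\N$ denote a standard normal variable. Recall that $\E e^{z\N^2/2}=(1-z)^{-1/2}$ for $\re z<1$, and that the expectation is infinite for $z\geq1$. Complex powers are always principal.

\begin{lemma}\label{L:Laplace}
For $u<0$ we have $\E^{(\alpha_0)}e^{u\psi/2}=\Delta(u)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt{a^2-\kappa u}$ and apply~\eqref{E:LR} with $\alpha=\alpha_0$ and $\gamma=\sigma+1/2$. The coefficient of $V$ in the exponent is $(\sigma^2-a^2)/2=-\kappa u/2$, which cancels its coefficient in $u\psi/2$. Hence
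\[ \E^{(\alpha_0)}e^{u\psi/2}=e^{(a-\sigma)\tau/2}\,\E^{(\gamma)}e^{(u+\sigma-a)U/2}, \]
and both sides are finite because $u\psi\leq0$. By~\eqref{E:Sol}, the law of $U$ under $\Prob^{(\gamma)}$ is that of $w\N^2$, where
\[ w=(1-T)^{2\sigma}\int_0^T(1-s)^{-2\sigma-1}ds=e^{-\sigma\tau}\,\frac{\sinh\sigma\tau}{\sigma}. \]
Using $e^{\sigma\tau}-\sinh\sigma\tau=\cosh\sigma\tau$, we obtain
\[ \big(\E^{(\alpha_0)}e^{u\psi/2}\big)^{-2}=e^{(\sigma-a)\tau}\big(1-(u+\sigma-a)w\big)=\Delta(u). \qedhere \]
\end{proof}

\subsection{The case $\kappa=0$}

Here $L_2(\mu)$ is one-dimensional, $\lambda_1=R(T,T)/(1-T)$, and $\psi=U$ has the law of $\lambda_1\N^2$ under $\Prob^{(\alpha_0)}$. Polar coordinates for a pair of independent standard normal variables (as in Craig's formula \cite{Cra91}), followed by the substitution $\lambda_1u=1/\cos^2\theta$, give
\[ \Prob^{(\alpha_0)}(\psi>y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\lambda_1\cos^2\theta)}\,d\theta=\frac1\pi\int_{u_1}^\infty\frac{e^{-uy/2}}{u\sqrt{\lambda_1u-1}}\,du . \]
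This is~\eqref{E:Tail}. From now on, $\kappa>0$.


\section{The eigenvalues and the distribution of $\psi$}\label{S:Eigen}

\subsection{The Fredholm determinant}

\begin{lemma}\label{L:Product}
The sequence $(\lambda_k)$ is summable, $\psi$ has no atoms under $\Prob^{(\alpha_0)}$, and
\begin{equation}\label{E:H}
  \E^{(\alpha_0)}e^{u\psi/2}=H(u):=\prod_k(1-\lambda_ku)^{-1/2},\qquad \re u<u_1 .
\end{equation}
Moreover, $F=\Delta$ on $\mathbb{C}$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(f_j)$ of $L_2(\mu)$ consisting of eigenvectors of $A$. Under $\Prob^{(\alpha_0)}$ the coefficients $\langle X,f_j\rangle$ are jointly Gaussian and centered, with covariances $\langle Af_j,f_l\rangle$. They are therefore independent, and those belonging to the eigenvalue $0$ vanish almost surely. Parseval's identity gives $\psi=\sum_k\lambda_k\N_k^2$ with independent standard normal variables $\N_k$.

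It follows that $\sum_k\lambda_k=\E^{(\alpha_0)}\psi\in(0,\infty)$, so that $F$ is entire. The first summand of $\psi$ has no atoms and is independent of the rest, so $\psi$ has no atoms. Formula~\eqref{E:H} follows from the corresponding formula for partial sums, by monotone convergence for $0\leq u<u_1$ and then by dominated convergence in general. Comparison with Lemma~\ref{L:Laplace} shows that the entire functions $F$ and $\Delta$ agree on $(-\infty,0)$, hence everywhere.
\end{proof}

\subsection{The eigenvalues}

The zeros of $\sinh(\sigma\tau)/\sigma$, as a function of $u$, are the points
\[ c_k=\frac{a^2+k^2\pi^2/\tau^2}{\kappa},\qquad k\geq1 . \]
Since $F=\Delta$, we have
\begin{equation}\label{E:Fc}
  F(c_k)=(-1)^ke^{-a\tau},\qquad k\geq1 .
\end{equation}
We also set $c_0=0$.

\begin{theorem}\label{T:Eigen}
The operator $A$ has infinitely many positive eigenvalues, and they are simple. For every $k\geq1$, the number $u_k=1/\lambda_k$ is the unique zero in $(c_{k-1},c_k)$ of
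\[ m(u)=\sigma\coth\sigma\tau+a-u,\qquad \sigma^2=a^2-\kappa u . \]
In particular, $k^2\lambda_k\to\kappa\tau^2/\pi^2$.
\end{theorem}

\begin{proof}
The $u_k$ are the zeros of $F$, counted with multiplicity. They are positive, and by~\eqref{E:Fc} none of them is one of the points $c_j$. Between these points
\[ F(u)=e^{-a\tau}\,\frac{\sinh\sigma\tau}{\sigma}\,m(u), \]
so it suffices to show that $m$ has exactly one zero in each interval $(c_{k-1},c_k)$ and that this zero is simple.

For $x>0$ we have $\sin2x<2x<\sinh2x$. Hence $x\coth x$ increases, while $x\cot x$ decreases between its poles. As $\sigma\coth\sigma\tau=\beta\cot\beta\tau$ for $\sigma=i\beta$, the function $u\mapsto\sigma\coth\sigma\tau$, which is analytic on $(c_{k-1},c_k)$, decreases there. Thus $m'\leq-1$. At the right endpoint $m$ tends to $-\infty$, and for $k\geq2$ it tends to $+\infty$ at the left endpoint. For $k=1$ we have $m(0)>0$, because $F(0)=1$.
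\end{proof}

\subsection{Proof of Theorem~\ref{T:Main}}\label{SS:Inv}

Fix $y\geq0$. To prove~\eqref{E:Tail} we invert~\eqref{E:H} along a vertical line and then move the line to $c_{2n}$, where $F$ is known.

The product $H$ is holomorphic in the upper half-plane, satisfies $|H|=|F|^{-1/2}$, and extends continuously to all real points other than the $u_k$. Each factor with $u_k<u$ has boundary value $i|1-\lambda_ku|^{-1/2}$. With $u_0=0$, we thus have
\begin{equation}\label{E:Boundary}
  H(u)=i^{\,j}\,|F(u)|^{-1/2},\qquad u_j<u<u_{j+1},\quad j\geq0 .
\end{equation}
For $c>0$ with $F(c)\neq0$, let $\rho(c)=\min_k|c-u_k|$ and
\[ I(c)=\frac1\pi\im\int_c^{c+i\infty}e^{-uy/2}H(u)\,\frac{du}{u}. \]
For $v>0$ we have
\[ |F(c+iv)|=|F(c)|\prod_k\Big(1+\frac{v^2}{(c-u_k)^2}\Big)^{1/2}\geq\frac{|F(c)|\,v}{\rho(c)} . \]
Also $|c+iv|\geq\max(c,v)$ and $\int_0^\infty v^{-1/2}\max(c,v)^{-1}dv=4/\sqrt c$. So the integral defining $I(c)$ converges absolutely, and
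\begin{equation}\label{E:Bound}
  |I(c)|\leq\frac4\pi\,e^{-cy/2}\Big(\frac{\rho(c)}{c\,|F(c)|}\Big)^{1/2}.
\end{equation}

Take $0<c<u_1$. For $\re u=c$, Fubini's theorem and~\eqref{E:H} give
\[ \int_\R e^{uz/2}\,\Prob^{(\alpha_0)}(\psi>z)\,dz=\frac{2H(u)}{u}. \]
Thus the continuous function $z\mapsto e^{cz/2}\Prob^{(\alpha_0)}(\psi>z)$ is integrable, and we have just seen that its Fourier transform is integrable too. Fourier inversion and the symmetry $H(\bar u)=\overline{H(u)}$ yield
\[ \Prob^{(\alpha_0)}(\psi>y)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{-uy/2}H(u)\,\frac{du}{u}=I(c). \]

Now apply Cauchy's theorem to the half-strip $c<\re u<c_{2n}$, $\im u>0$. By Theorem~\ref{T:Eigen}, its base contains exactly the zeros $u_1,\dots,u_{2n}$ of $F$. They are simple, so the integrand is $O(|u-u_k|^{-1/2})$ near $u_k$, and small semicircles around these points contribute nothing in the limit. Since $|H|$ decreases as $\im u$ increases, the integrand is $O(1/v)$ uniformly on the cross-section at height $v\geq1$, which contributes nothing in the limit either. By~\eqref{E:Boundary}, the integrand on the base is real except on the intervals $(u_{2k-1},u_{2k})$, where $H=(-1)^{k+1}i\,|F|^{-1/2}$. Taking imaginary parts, we get
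\[ \Prob^{(\alpha_0)}(\psi>y)=\frac1\pi\sum_{k=1}^n(-1)^{k+1}\int_{u_{2k-1}}^{u_{2k}}\frac{e^{-uy/2}}{u\sqrt{|F(u)|}}\,du+I(c_{2n}). \]
Finally, Theorem~\ref{T:Eigen} gives
\[ \rho(c_{2n})\leq c_{2n}-c_{2n-1}=\frac{(4n-1)\pi^2}{\kappa\tau^2}\leq\frac{c_{2n}}{n}, \]
so that, by~\eqref{E:Fc} and~\eqref{E:Bound},
\begin{equation}\label{E:Error}
  |I(c_{2n})|\leq\frac{4}{\pi\sqrt n}\,e^{(a\tau-c_{2n}y)/2}\longrightarrow0\qquad\text{as }n\to\infty .
\end{equation}
This proves~\eqref{E:Tail}, and with it Theorem~\ref{T:Main}. \qed

\begin{remark}
With $y$ as in~\eqref{E:y}, inequality~\eqref{E:Error} bounds the error made by keeping $n$ terms of~\eqref{E:D}. In particular, the series converges uniformly in $x$, including at the endpoint $x_*$.
\end{remark}

\subsection{The Karhunen--Lo\`eve eigenfunctions}

The proof above did not use the eigenfunctions of $A$, nor did it distinguish between real and imaginary $\sigma$. Both can be added with little work, which we postpone to Section~\ref{S:Rest}. Put $\sigma_k^2=a^2-\kappa/\lambda_k$.

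\begin{prop}\label{P:Cases}
The eigenspace of $\lambda_k$ is spanned by
\begin{equation}\label{E:Efun}
  f_k(t)=\sqrt{1-t}\;\frac{\sinh(\sigma_k\ln(1-t))}{\sigma_k}.
\end{equation}
For $k\geq2$ we may take $\sigma_k=i\beta_k$ with $\beta_k>0$, and then
\begin{equation}\label{E:Cot}
  \beta_k\cot\beta_k\tau=1/\lambda_k-a .
\end{equation}
For $k=1$ there are three cases.
\begin{enumerate}
  \item[(i)] If $\kappa+ab\tau>0$, the same holds for $k=1$.
  \item[(ii)] If $\kappa+ab\tau<0$, we may take for $\sigma_1$ the unique positive zero of
  \[ G(\sigma)=(\sigma+a)(\sigma+b)-e^{-2\sigma\tau}(\sigma-a)(\sigma-b), \]
  and $\sigma_1<1/2-\min(\alpha_0,\alpha_1)$.
  \item[(iii)] If $\kappa+ab\tau=0$, then $\sigma_1=0$ and $\lambda_1=\kappa/a^2$.
\end{enumerate}
\end{prop}

\begin{remark}
This is \cite[Theorem~3]{Gor14}, where our $\lambda_1$ is called $\lambda_0$ in case~(ii) and $\lambda_*$ in case~(iii). With $M=\max(a,b)>0$, the conditions given there for these two cases read $\min(a,b)<-M/(1+M\tau)$ and $\kappa=a^2\tau/(1+a\tau)$. Clearing denominators turns them into ours, and shows that they cannot hold together. The upper bound in~(ii) is stated there as $1/2-\alpha_0$, which presupposes $\alpha_0<\alpha_1$. Equation~\eqref{E:Cot} appears there in the reciprocal form $\tan\beta\tau=\lambda\beta/(1-\lambda a)$, in which a common pole of the two sides must be counted as a solution.
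\end{remark}


\section{Ornstein--Uhlenbeck processes}\label{S:OU}

The analogous results for the process
\begin{equation}\label{E:OU}
  dY_s=dW_s-\theta Y_s\,ds,\qquad Y_0=0,\quad 0\leq s\leq\tau,
\end{equation}
are stated in \cite[Theorems~4 and~5]{Gor14}. They follow from the above by a classical change of time and scale; see \cite{BK14} for related representations.

\begin{cor}
Let $a,b\geq0$ be distinct, let $\kappa=a+b$, and let $T=1-e^{-\tau}$. The likelihood ratio for testing $\theta=a$ against $\theta=b$ in~\eqref{E:OU} has the null distribution given by Theorem~\ref{T:Main} with $\alpha_0=a+1/2$ and $\alpha_1=b+1/2$. Under $\theta=a$, the covariance operator of $Y$ on $L_2([0,\tau],\delta_\tau+\kappa\,ds)$ has the positive eigenvalues $\lambda_k$, with eigenfunctions $\sin\beta_ks$, $k\geq1$.
\end{cor}

\begin{proof}
The map $(Jf)(s)=e^{s/2}f(1-e^{-s})$ is a homeomorphism of $C([0,T])$ onto $C([0,\tau])$. By~\eqref{E:Sol}, under $\Prob^{(\theta+1/2)}$ the process $JX$ is centered Gaussian with covariance $e^{-\theta(s+s')}\int_0^{\min(s,s')}e^{2\theta r}dr$, so it has the law of $Y$. The two likelihood ratios therefore have the same null distribution. Moreover, $J$ is unitary from $L_2(\mu)$ onto $L_2(\delta_\tau+\kappa\,ds)$, so it conjugates the two covariance operators. Case~(i) of Proposition~\ref{P:Cases} applies, and $Jf_k$ is a multiple of $\sin\beta_ks$.
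\end{proof}


\section{Remaining proofs}\label{S:Rest}

\begin{proof}[Proof of Proposition~\ref{P:Cases}]
Let $f=u_kAf$. We may take $f$ continuous, with equality at every point. Put $K(t,r)=((1-t)/(1-r))^{\alpha_0}$. By~\eqref{E:Sol} we have $R(t,s)=\int_0^{\min(s,t)}K(t,r)K(s,r)\,dr$, and so
\[ f(t)=\int_0^tK(t,r)g(r)\,dr,\qquad\text{where}\quad g(r)=u_k\int_{[r,T]}K(s,r)f(s)\,\mu(ds). \]
Thus $f(0)=0$ and, on $[0,T)$,
\[ f'=g-\frac{\alpha_0f}{1-t},\qquad g'=\frac{\alpha_0g}{1-t}-\frac{\kappa u_kf}{(1-t)^2}. \]
Eliminating $g$ gives $(1-t)^2f''=(\sigma_k^2-1/4)f$. The solutions of this equation that vanish at $0$ are the multiples of~\eqref{E:Efun}. No condition at $T$ has to be checked, since $\lambda_k$ is already known to be an eigenvalue.

For $k\geq2$ we have $u_k>c_1>a^2/\kappa$, so $\sigma_k^2<0$, and~\eqref{E:Cot} is the equation $m(u_k)=0$. The function $m$ decreases strictly on $[0,c_1)$, and
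\[ m(a^2/\kappa)=\frac1\tau+\frac{ab}{\kappa}. \]
Hence $-\sigma_1^2=\kappa u_1-a^2$ has the sign of $\kappa+ab\tau$. This gives (i) and~(iii), and shows that we may take $\sigma_1>0$ in case~(ii).

For $u=(a^2-\sigma^2)/\kappa$ we have $\kappa(a-u)=ab+\sigma^2$, so~\eqref{E:Delta} becomes
\[ G(\sigma)=2\kappa\sigma\,e^{(a-\sigma)\tau}F(u). \]
The positive zeros of $G$ thus correspond to the zeros of $F$ below $a^2/\kappa$, and in case~(ii) the only such zero of $F$ is $u_1$. From $u_1>0$ we get $\sigma_1<|a|$. Interchanging $\alpha_0$ and $\alpha_1$ changes neither $G$ nor $\kappa+ab\tau$, so $\sigma_1<|b|$ as well. Since $ab<0$, one of $|a|$ and $|b|$ equals $1/2-\min(\alpha_0,\alpha_1)$.
\end{proof}


\end{document}
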